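\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Sparse Maximal Square-Difference-Free Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of integers is \emph{square-difference-free} if no two of its elements differ by a nonzero square. Every maximal square-difference-free subset of a range of $n$ integers has size $\Omega(\sqrt n)$. This is the standard lower bound on the number of cold positions in the game of subtract-a-square, and Eppstein left open whether it is tight for maximal sets. We show that it is tight to within a logarithmic factor, by constructing maximal square-difference-free sets of size $O(\sqrt n\log n)$. It follows that every size between this one and the maximum is attained by a maximal set, up to an additive error of $O(\sqrt n)$. We also show that forbidding a fixed set of positions in subtract-a-square, $O(\sqrt n\log^5 n)$ of the first $n$, can reduce the number of cold positions to $O(\sqrt n\log^5 n)$. Experiments on the unmodified game find approximately $n^{0.7}$ cold positions. Both constructions use a random selection process, with weights that compensate for the uneven spacing of the squares.
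\end{abstract}

\section{Introduction}

Eight queens fit on a chessboard without attacking each other, but five can be placed in a way that leaves no room for a sixth. Chess problems of this kind, which go back to de Jaenisch~\cite{Jae}, distinguish a \emph{maximum} solution, one that is as large as possible, from a \emph{maximal} solution, one to which nothing can be added. The same distinction arises in the game of \emph{subtract-a-square}~\cite{Gol}. Two players alternately remove a positive square number of tokens from a heap, and a player who cannot move loses. A heap size is \emph{cold} if the player to move will lose, or equivalently if it has no move to another cold position. The cold positions
\[
0,2,5,7,10,12,15,17,20,22,34,39,44,\dots
\]
are therefore \emph{square-difference-free}: no two differ by a nonzero square. Because every other position has a move to one of them, the cold positions below $n$ form a maximal square-difference-free subset of the integer range $[0,n)$.

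The maximum size $D(n)$ of a square-difference-free subset of $[0,n)$ has been studied for half a century. Furstenberg~\cite{Fur} and S\'ark\"ozy~\cite{Sar} proved that $D(n)=o(n)$. Green and Sawhney~\cite{GreSaw} obtained $D(n)=O(ne^{-c\sqrt{\log n}})$, and a recent preprint gives $D(n)=O(n^{1-c})$, for constants $c>0$~\cite{OAI}. In the other direction, Ruzsa~\cite{Ruz} found sets of size $\Omega(n^{0.733})$, and Krachun~\cite{Kra} has shown that $D(n)\ge n^{0.7527}$ for all sufficiently large $n$.

Much less is known about how small a maximal set can be. Each element of a set rules out at most $\sqrt{2n}$ other numbers in the range, so a maximal set has size $\Omega(\sqrt n)$. This is essentially Golomb's lower bound on the number of cold positions~\cite{Gol}, and we know of no improvement in its order of growth. In his study of algorithms for subtraction games, Eppstein~\cite{Epp} noted that the tightness of this bound for maximal sets was unknown. His experiments, on the first $2^{30}$ positions of the game, found a number of cold positions growing roughly as $n^{0.7}$, comparable to the best constructions then known for $D(n)$. Could this density be a consequence of maximality?

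Square-difference-free sets of size $\sqrt n$ are easy to find, but they can be far from maximal. For instance, let $p$ be a prime congruent to $3$ modulo $4$, and take the multiples of $p$ in $[0,p^2)$. Whenever $0<y<p/2$, any nonnegative $x<y^2$ congruent to $y^2$ modulo $p$ can be added to this set. These values of $x$ make up about $1/24$ of the whole range, and it is not evident how many of them would be needed to reach a maximal set. We know of no earlier upper bound for the smallest maximal set other than the upper bounds on $D(n)$. We prove the following results:
\begin{itemize}
\item For every $n\ge2$, the range $[0,n)$ has a maximal square-difference-free subset of size $O(\sqrt n\log n)$ (Theorem~\ref{thm:small}).
\item Every number between this size and $D(n)$ is within $\sqrt{2n}$ of the size of a maximal square-difference-free subset (Theorem~\ref{thm:sizes}).
\item There is a single set of \emph{hotspots}, positions that may not become cold, for which subtract-a-square has only $O(\sqrt n\log^5 n)$ hotspots and cold positions below $n$, for all $n\ge2$ (Theorem~\ref{thm:hot}).
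\end{itemize}
Thus, $1/2$ is the correct exponent for the smallest maximal sets. We do not determine the number of cold positions in the unmodified game. However, any proof of a lower bound $n^{1/2+\varepsilon}$ for this number must use more than maximality, and must be sensitive to the prohibition of $n^{1/2+o(1)}$ positions.

Maximal square-difference-free sets are the maximal independent sets of the graph that connects two numbers when they differ by a square. The closest earlier result that we know is by Harutyunyan, Horn, and Verstra\"ete~\cite{HHV}: an $n$-vertex $d$-regular graph of girth at least five has a maximal independent set of size $(\ln d+O(1))n/d$. They also show that neither regularity nor the girth condition can simply be dropped. Our graph satisfies neither. Its degrees vary by a factor of about $\sqrt2$, and it has many triangles and $4$-cycles. We handle the short cycles by showing that, late in a random selection process, only a bounded number of the common neighbors of any two vertices remain available. We handle the degrees by weighting the vertices with a density from classical potential theory. The selection process is the one used by Martinsson~\cite{Mar} for fractional coloring of triangle-free graphs. Our analysis follows the usual approach to random greedy algorithms, as in~\cite{BenBoh}, of tracking martingales until the first time that one of them strays.

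\section{Random selection}

\subsection{Schedules}

We will need the same probabilistic argument for a finite graph and for an infinite one. To cover both, we consider a finite or countable graph in which each vertex $x$ has an integer \emph{scale} $n_x\ge n_0$, where $n_0$ is a sufficiently large absolute constant. In the first application, every scale will equal the number of vertices. In the second, the vertices will be integers, with $n_x=x$. Let $N(x)$ denote the set of neighbors of $x$ whose scale is at most $n_x$. Throughout this section we assume the following.
\begin{description}
\item[(G1)] For each $t$, at most $t$ vertices have scale at most $t$.
\item[(G2)] Each $u\in N(x)$ has $n_u\ge n_x^{1/4}$.
\item[(G3)] If $y\ne x$ and $n_y\le n_x$, then at most $n_x^{1/160}$ members of $N(x)$ are adjacent to $y$.
\end{description}

A \emph{schedule} is a finite or infinite sequence of \emph{trials} $s=1,2,\dots$, each having a vertex $v_s$ and a weight $a_s$ with $0\le a_s\le n_{v_s}^{-1/5}$. The scales of the vertices $v_s$ must be nondecreasing. The trials are divided into $R$ consecutive \emph{rounds}, where $R\le\ln n_x$ for all $x$, and no vertex is tried twice in one round.

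Trial $s$ \emph{affects} $x$ if $v_s\in N(x)$; only finitely many trials affect each vertex. Let $\Lambda_r(x)$ be the total weight of those of the first $r$ trials that affect $x$. Let $\Lambda(x)$, the \emph{load} of $x$, be the total weight of all trials that affect it. Our goal is to select each vertex with probability about equal to the total weight of its trials, while leaving $x$ without a selected neighbor with probability about $e^{-\Lambda(x)}$. If this is achieved, then trial $s$ will have to select its vertex, when that vertex is still available, with probability about
\[
q_s=a_s\exp\Lambda_{s-1}(v_s).
\]
We need these probabilities to be small. Call a schedule \emph{gentle} if, for every $x$, there are numbers $\lambda_x\ge1$ and $\beta_{x,1},\dots,\beta_{x,R}\ge n_x^{-1/100}$ with the following properties.
\begin{description}
\item[(S1)] In each round, the trials that affect $x$ have total weight at most $\lambda_x$.
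\item[(S2)] For each $u\in N(x)\cup\{x\}$ and each $i$, the sum of $q_s$ over the trials of $u$ in the first $i$ rounds is at most $\beta_{x,i}$.
\item[(S3)] The numbers $\delta_{x,i}=2000\sqrt{\lambda_x\beta_{x,i}\ln n_x}$ satisfy $\sum_i\delta_{x,i}\le1$.
\end{description}
In particular $\lambda_x\beta_{x,i}\le 2000^{-2}$. For the rest of this section, we fix a gentle schedule.

\subsection{The selection process}

Following Martinsson~\cite{Mar}, we give each vertex $u$ a \emph{multiplier}, whose value after trial $r$ is denoted $M_r(u)$. Initially $M_0(u)=1$. Trial $r$ performs the following steps:
\begin{enumerate}
\item Set $p_r=a_rM_{r-1}(v_r)$, and select $v_r$ with probability $1-e^{-p_r}$.
\item Set $\eta_r=-1$ if this trial selected $v_r$, and $\eta_r=e^{p_r}-1$ otherwise.
\item Multiply the multiplier of each affected vertex by $1+\eta_r$.
\end{enumerate}
The selected vertices form an independent set. For, if $v_r$ is selected and a later trial tries a neighbor $u$ of $v_r$, then $v_r\in N(u)$ by the ordering of the scales, so the multiplier of $u$ is already zero.

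Conditioned on the earlier trials, $\eta_r$ has mean zero and variance $e^{p_r}-1$. Therefore, each multiplier is a martingale with mean one. It is zero once a member of $N(u)$ has been selected, and until then
\begin{equation}\label{eq:mult}
M_r(u)=\exp\sum_{s\le r,\ v_s\in N(u)}p_s.
\end{equation}

We say that $u$ becomes \emph{heavy} when its multiplier first exceeds $n_u^{1/20}$. It stays heavy from then on, and before then it is \emph{light}. If $u\in N(x)$ is light after trial $r$, and $s$ is any trial of $u$, then (G2) and the bound on the weights give
\begin{equation}\label{eq:light}
a_sM_r(u)\le n_x^{-3/80}\qquad\text{and}\qquad \bigl(a_sM_r(u)\bigr)^2\le a_sn_x^{-1/40}.
\end{equation}

\subsection{Invariants}

We would like the sum in \eqref{eq:mult} to stay close to $\Lambda_r(u)$. To follow its terms as they develop, define the \emph{forecast} of trial $s$, after trial $r$, to be
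\[
f_r(s)=a_sM_{\min(r,s-1)}(v_s).
\]
It starts at $a_s$, and equals $p_s$ by the time trial $s$ is performed.

A \emph{tracked sum} for a vertex $x$ is specified by a round $i$, a nonempty initial segment $B$ of the sequence of trials in round $i$ that affect $x$, and a threshold $h$. The threshold is either $\infty$ or one of the numbers
\[
h_j=2^{-j}e\beta_{x,i},\qquad 1\le j\le\lceil\log_2 n_x\rceil.
\]
The value $Z_r$ of the tracked sum is the sum of the forecasts $f_r(s)$ for $s\in B$, except that each forecast is frozen as soon as it is at least $h$. Its initial value is $Z_0=\sum_{s\in B}a_s\le\lambda_x$. By (G1), there are at most $n_x^2$ tracked sums for $x$.

Let $K=480$. After each trial $r$, we check the following invariants for every vertex $x$.
\begin{description}
\item[(I1)] Every tracked sum for $x$, with round $i$, satisfies $Z_r\le Z_0+\delta_{x,i}$. If $x$ has not been selected, it also satisfies $Z_r\ge Z_0-\delta_{x,i}$.
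\item[(I2)] For every $y\ne x$ with $n_y\le n_x$, fewer than $K$ heavy members of $N(x)$ are adjacent to $y$.
\end{description}
Both hold initially. Let $\tau$ be the first trial after which an invariant fails, or $\infty$ if there is none. We stop the process after trial $\tau$, by setting $p_r=0$ for all $r>\tau$. This preserves \eqref{eq:mult} and the martingale property of the multipliers.

\begin{lemma}\label{lem:bounds}
For every $r<\tau$ and every trial $s$, we have $f_r(s)\le eq_s$. Consequently, every trial $r\le\tau$ has $p_r\le eq_r\le1/2$ and $|\eta_r|\le1$, and the conditional variance of $\eta_r$ is at most $2p_r$.
\end{lemma}

\begin{proof}
For $r<\tau$, the trials of each round contribute to the sum in \eqref{eq:mult} either nothing or a tracked sum for $u$ with threshold $\infty$. By (I1) and (S3), the whole sum is at most $\Lambda_r(u)+1$, so $M_r(u)\le\exp(\Lambda_r(u)+1)$. This gives the bound on the forecasts. The rest follows from $p_r=f_{r-1}(r)$, from (S2), and from the inequality $e^p-1\le2p$ for $0\le p\le1/2$.
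\end{proof}

\subsection{Heavy common neighbors}

A single vertex is unlikely to become heavy, because its multiplier has mean one. We show that the corresponding events for $K$ vertices behave almost as if they were independent.

\begin{lemma}\label{lem:heavy}
For each vertex $x$, the probability that the process stops with a violation of (I2) for $x$ is $O(n_x^{-2})$.
\end{lemma}

\begin{proof}
Fix $y$ as in (I2), and a set $U$ of $K$ members of $N(x)$ adjacent to $y$. Let $\Pi_r$ be the product of the multipliers of the members of $U$ after trial $r$, where each factor is frozen when its vertex becomes heavy. Let $j_r$ be the number of members of $U$ that are light before trial $r$ and are affected by it. If $j_r\ge1$, then this trial multiplies the product by $e^{j_rp_r}$ with probability $e^{-p_r}$, and by zero otherwise. Hence
\[
\Pi_r\exp\Bigl(-\sum_{s\le r}\max(j_s-1,0)\,p_s\Bigr)
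\]
is a nonnegative martingale with mean one.

We bound the sum in the exponent. Because $\max(j-1,0)\le\binom j2$, it is at most the sum, over all pairs $\{u,u'\}\subset U$, of the values $p_s$ for trials $s\le\tau$ with $v_s\in N(u)\cap N(u')$. Consider one pair, with $n_{u'}\le n_u$. By (I2) for $u$, fewer than $K$ vertices of $N(u)\cap N(u')$ become heavy before trial $\tau$. By Lemma~\ref{lem:bounds} and (S2), the trials of each such vertex contribute at most $1$ in total. By (G3) and \eqref{eq:light}, the trials of all the remaining vertices contribute at most $n_u^{1/160}\cdot R\cdot n_u^{-3/80}\le1$. The sum in the exponent is therefore at most $\binom K2(K+1)\le K^3$.

If every member of $U$ becomes heavy, then by (G2) the final value of the product is at least $n_x^{K/80}=n_x^6$. By Markov's inequality, this has probability at most $e^{K^3}n_x^{-6}$. There are at most $n_x$ choices for $y$, and for each of them at most $n_x^{K/160}=n_x^3$ choices for $U$.
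\end{proof}

\subsection{Concentration}

We use the following form of Freedman's inequality~\cite{Fre}. Suppose that a martingale starts at zero, that its increments have absolute value at most $b$, and that the sum of their conditional variances is always at most $\sigma^2$. Then the probability that its absolute value ever reaches $d$ is at most
\[
2\exp\left(-\frac{d^2}{2(\sigma^2+bd)}\right).
\]

\begin{lemma}\label{lem:conc}
For each vertex $x$, the probability that the process stops with a violation of (I1) for $x$ is $O(n_x^{-2})$.
\end{lemma}

\begin{proof}
Fix a tracked sum $Z$ for $x$, with round $i$ and segment $B$, and abbreviate $n=n_x$, $\lambda=\lambda_x$, $\beta=\beta_{x,i}$, and $\delta=\delta_{x,i}$. For $r\le\tau$ we have $Z_r-Z_{r-1}=\eta_rb_r$. Here $b_r$ is the sum of the unfrozen forecasts $f_{r-1}(s)$ for which $s\in B$, $s>r$, and trial $r$ affects $v_s$. Only trials in the first $i$ rounds can have $b_r>0$.

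First consider the trials of $x$ itself. For these we use the bound $b_r\le Z_{r-1}\le2\lambda$. A trial that selects $x$ cannot increase $Z$. A trial that does not select $x$ increases $Z$ by an amount between zero and $4\lambda p_r$. By Lemma~\ref{lem:bounds} and (S2), these increases total at most $4e\lambda\beta\le\delta/2$. So let $Y$ be the martingale formed by summing $\eta_rb_r$ over the trials $r\le\tau$ with $v_r\ne x$. The tracked sum can violate (I1) only if $|Y|$ reaches $\delta/2$.

If $v_r\ne x$ and $b_r>0$, then $n_{v_r}\le n$, and the terms of $b_r$ come from distinct members of $N(x)$ adjacent to $v_r$. By (G3) there are at most $n^{1/160}$ terms, and by (I2) fewer than $K$ of them come from heavy vertices. Lemma~\ref{lem:bounds} and \eqref{eq:light} bound the increments of $Y$ by
\[
b_r\le eK\beta+n^{1/160-3/80}\le2000\beta.
\]
Dividing the terms in the same way, the Cauchy--Schwarz inequality gives
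\begin{equation}\label{eq:cs}
b_r^2\le 2K\sum_{\text{heavy}}f_{r-1}(s)^2+2n^{1/160}\sum_{\text{light}}f_{r-1}(s)^2.
\end{equation}

To sum the conditional variances, we treat each $s\in B$ separately. Let $T(s)$ consist of the trials $r\le\tau$ with $r<s$ that affect $v_s$ and have $f_{r-1}(s)>0$. These are the only trials that can change the forecast of $s$. Each of them, except possibly the last, multiplies this forecast by $e^{p_r}$, and therefore satisfies
\[
2p_rf_{r-1}(s)^2\le f_r(s)^2-f_{r-1}(s)^2.
\]
By telescoping, and using $2p_r\le1$ for the final term, we obtain for each $t\in T(s)$ that
\begin{equation}\label{eq:tele}
\sum_{r\in T(s),\ r\le t}2p_rf_{r-1}(s)^2\le2f_{t-1}(s)^2.
\end{equation}
Let $F(s)=\max_{r<\tau}f_r(s)$. For the heavy terms of \eqref{eq:cs}, we bound the right side of \eqref{eq:tele} by $2F(s)^2$. For the light terms, we let $t$ be the last member of $T(s)$ before which $v_s$ is light, and use \eqref{eq:light}. The sum of the conditional variances of the increments of $Y$ is then at most
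\begin{equation}\label{eq:var}
\sum_{r\le\tau,\ v_r\ne x}2p_rb_r^2\le4K\sum_{s\in B}F(s)^2+4\lambda n^{1/160-1/40}.
\end{equation}

We now use the finite thresholds. Before trial $\tau$, the tracked sum with segment $B$ and threshold $h_j$ is at most $2\lambda$. Hence at most $2\lambda/h_j$ members of $B$ have $F(s)\ge h_j$, and those with $h_j\le F(s)\le2h_j$ contribute at most $8\lambda h_j$ to $\sum F(s)^2$. No value of $F(s)$ exceeds $e\beta=2h_1$. The values below the smallest threshold contribute at most $n(e\beta/n)^2$. Thus $\sum F(s)^2\le23\lambda\beta$, and \eqref{eq:var} is at most $50000\lambda\beta$.

Finally, apply Freedman's inequality with $d=\delta/2$. We have $d^2=10^6\lambda\beta\ln n$, and $2000\beta d\le1000\lambda\beta$ because $\delta\le1\le\lambda$. The probability that $|Y|$ reaches $\delta/2$ is at most $2n^{-9}$. The result follows by summing over the at most $n^2$ tracked sums for $x$.
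\end{proof}

\subsection{Independent sets}

Combining the last two lemmas gives the result that we will use in our constructions.

\begin{lemma}\label{lem:select}
Given a graph satisfying (G1)--(G3), with all scales at least $n_0$, and a gentle schedule, there is a random independent set $I$ such that, for every vertex $x$,
\[
\Pr[x\in I]\le2\sum_{s:\,v_s=x}a_s
\qquad\text{and}\qquad
\Pr\bigl[I\cap(N(x)\cup\{x\})=\emptyset\bigr]\le6e^{-\Lambda(x)}.
\]
\end{lemma}

\begin{proof}
By (G1), the $j$th smallest scale is at least $\max(j,n_0)$, so $\sum_xn_x^{-2}=O(1/n_0)$. Lemmas~\ref{lem:heavy} and~\ref{lem:conc} imply that, for sufficiently large $n_0$, we have $\tau=\infty$ with probability at least $1/2$.

Trial $s$ selects its vertex with probability at most $\mathbb E[p_s]\le a_s$. If $\tau=\infty$ and no member of $N(x)\cup\{x\}$ is selected, then \eqref{eq:mult}, the lower bounds in (I1), and (S3) show that the final multiplier of $x$ is at least $e^{\Lambda(x)-1}$. This multiplier has mean one, so this happens with probability at most $e^{1-\Lambda(x)}$. Let $I$ be the set of selected vertices, conditioned on $\tau=\infty$. The conditioning at most doubles each probability.
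\end{proof}

\section{Constructions}

\subsection{Square differences}

The only arithmetic property of the squares that we need is a divisor bound. For each fixed $\varepsilon>0$, a positive integer $d$ has $O(d^\varepsilon)$ divisors and $O(d^\varepsilon)$ representations as a sum of two squares~\cite{HarWri}. A representation $d=k^2-\ell^2$ is determined by the divisor $k-\ell$, so there are also $O(d^\varepsilon)$ of these.

If $u=x\pm k^2=y\pm\ell^2$, for any choice of the two signs, then $|x-y|$ is the sum or difference of $k^2$ and $\ell^2$. Therefore, two distinct integers $x$ and $y$ have $O(|x-y|^\varepsilon)$ common neighbors in the square-difference graph. This will give condition (G3) in both constructions.

\subsection{Balanced weights}

To obtain a small maximal set, we will need a load of nearly $\ln\sqrt n$ on every vertex. But the load cannot be much larger than this, or the schedule would not be gentle. Equal weights do not work, as they give the middle of the range about $\sqrt2$ times the load of its ends. Instead we use the density
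\[
\rho(t)=\frac{\sqrt2}{\pi}\bigl(t(1-t)\bigr)^{-1/4},\qquad 0<t<1,
\]
extended by zero outside this interval. Up to a constant factor, this is the classical equilibrium density of an interval for the kernel $|z-t|^{-1/2}$; see~\cite{Lan}. We include a proof of the property that we need.

\begin{lemma}\label{lem:riesz}
For every $z\in(0,1)$,
\[
\int_0^1\frac{\rho(t)}{2\sqrt{|z-t|}}\,dt=1.
\]
\end{lemma}

\begin{proof}
Let $\phi(\zeta)=\zeta^{-1/4}(\zeta-1)^{-1/4}(\zeta-z)^{-1/2}$, using principal branches. The exponents sum to $-1$, so $\phi$ extends holomorphically to the complement of $[0,1]$, and its integral around a large circle is $2\pi i$. On the upper side of $[0,1]$, its argument is $-3\pi/4$ to the left of $z$ and $-\pi/4$ to the right of $z$. In both cases its imaginary part is $-|\phi|/\sqrt2$. Its values on the lower side are the complex conjugates. Shrinking the contour onto the interval, which is allowed because each exponent exceeds $-1$, gives $2\pi i=i\sqrt2\int_0^1|\phi(t)|\,dt$. The integral in the lemma is $\frac{1}{\sqrt2\,\pi}\int_0^1|\phi(t)|\,dt$.
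\end{proof}

The density $\rho$ is unbounded, so we truncate it. Let $\rho_L=\min(\rho,L)$, and for integers $x\in[0,n)$ let
\[
w_L(x)=\frac1{\sqrt n}\,\rho_L\!\left(\frac{x+1/2}{n}\right).
\]
Because $\rho(t)\le\min(t,1-t)^{-1/4}$, these weights sum to $O(\sqrt n)$, independently of $L$.

\begin{lemma}\label{lem:balance}
Let $1\le L\le n^{1/4}$ and $x\in[0,n)$. The sum of $w_L(u)$, over all $u\in[0,n)$ that differ from $x$ by a nonzero square, is within $18/L$ of $1$.
\end{lemma}

\begin{proof}
Let $z=(x+1/2)/n$. The terms with $u>x$ and with $u<x$ form Riemann sums, with mesh $1/\sqrt n$, for the two integrals $\int_0^\infty\rho_L(z\pm y^2)\,dy$. Each integrand has total variation at most $3L$, so the two errors total at most $6L/\sqrt n\le6/L$. Substituting $t=z\pm y^2$ shows that the sum of the two integrals is the integral of Lemma~\ref{lem:riesz}, with $\rho_L$ in place of $\rho$.

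The functions $\rho$ and $\rho_L$ differ only within distance $\gamma=L^{-4}$ of an endpoint. The resulting loss at the left endpoint is at most
\[
\frac12\int_0^\gamma t^{-1/4}|z-t|^{-1/2}\,dt\le\frac12\int_0^\gamma\bigl(t^{-3/4}+|z-t|^{-3/4}\bigr)\,dt\le6\gamma^{1/4}=\frac6L,
\]
and the right endpoint is symmetric.
\end{proof}

\subsection{Small maximal sets}

No single value of $L$ is suitable for the whole schedule. A small value lets the errors in the loads accumulate, while a large value makes the last trials too likely to select their vertices. We therefore decrease $L$ as the rounds progress.

\begin{theorem}\label{thm:small}
There is a constant $c$ such that, for every $n\ge2$, the range $[0,n)$ has a maximal square-difference-free subset of size at most $c\sqrt n\ln n$.
\end{theorem}

\begin{proof}
We may assume that $n$ is sufficiently large. Form the square-difference graph on $[0,n)$ and give every vertex scale $n$, so that $N(x)$ is the whole neighborhood of $x$. Conditions (G1) and (G2) are immediate, and (G3) follows from the divisor bound. For a small constant $\kappa>0$, chosen below, let
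\[
R=\left\lfloor\ln\frac{\kappa\sqrt n}{\ln n}\right\rfloor
\qquad\text{and}\qquad L_i=(R-i+1)^2.
\]
In round $i$, try every vertex $x$ once, with weight $w_{L_i}(x)$. These weights are at most $(\ln n)^2/\sqrt n\le n^{-1/5}$.

By Lemma~\ref{lem:balance}, condition (S1) holds with $\lambda_x=19$. Moreover, since $\sum_i18/L_i<30$, the total weight affecting any vertex in the first $j$ rounds is within $30$ of $j$. A trial $s$ in round $j$, with $m=R-j+1$, therefore has
\[
q_s\le\frac{m^2}{\sqrt n}\,e^{j+30}\le\frac{\kappa e^{31}m^2e^{-m}}{\ln n}.
\]
Summing over $j\le i$ shows that (S2) holds with
\[
\beta_{x,i}=\frac{c_0\kappa}{(R-i+1)^4\ln n},\qquad\text{where}\quad c_0=e^{31}\sum_{m\ge1}m^6e^{-m}.
\]
Then $\sum_i\delta_{x,i}\le4000\sqrt{19c_0\kappa}$, and we fix $\kappa$ to make this at most $1$. For large $n$ we also have $\beta_{x,i}\ge n^{-1/100}$, so the schedule is gentle.

Let $I$ be the independent set of Lemma~\ref{lem:select}, and let $W$ be the set of vertices that neither belong to $I$ nor have a neighbor in it. Then
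\[
\mathbb E|I|=O(R\sqrt n)\qquad\text{and}\qquad\mathbb E|W|\le6ne^{30-R},
\]
and both of these bounds are $O(\sqrt n\log n)$. Choose an outcome for which $|I|+|W|$ is at most its expectation, and extend $I$ to a maximal independent set. The extension is a subset of $I\cup W$.
\end{proof}

\subsection{Intermediate sizes}

Once a small maximal set is available, we can find maximal sets of all larger sizes, approximately, by gradually changing a maximum set into the small one.

\begin{theorem}\label{thm:sizes}
Let $n\ge2$ and $c\sqrt n\ln n\le k\le D(n)$, where $c$ is the constant of Theorem~\ref{thm:small}. Then $[0,n)$ has a maximal square-difference-free subset whose size is between $k-\sqrt{2n}$ and $k$.
\end{theorem}

\begin{proof}
Let $A$ be the set from Theorem~\ref{thm:small}, and start with a square-difference-free set of size $D(n)$. For each $a\in A$ in turn, remove the neighbors of $a$ from the current set, insert $a$, and extend the result to a maximal set. No element of $A$ is ever removed. The final set therefore contains $A$, and by maximality it equals $A$. Each step decreases the size by at most the degree of $a$, which is at most $\sqrt a+\sqrt{n-a}\le\sqrt{2n}$. The first set in this sequence with at most $k$ elements has the required size.
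\end{proof}

With Krachun's lower bound on $D(n)$, this gives maximal sets of size $(1+o(1))n^\alpha$ for each fixed $\alpha$ with $1/2<\alpha\le0.7527$.

\subsection{Hotspots}

The cold positions of subtract-a-square have a stronger property than maximality: every other position differs by a square from a \emph{smaller} cold position. Together with square-difference-freeness, this determines them uniquely, so an example with the same one-sided property must allow some exceptions. The \emph{subtraction games with hotspots} of Eppstein~\cite{Epp} provide a natural way to do so. In these games, a player who moves into a given set $H$ loses immediately. Thus, a position is cold exactly when it is outside $H$ and has no move to a cold position.

If $C$ is the set of cold positions of subtract-a-square with hotspot set $H$, then every position outside $H$ is a member of $C$ plus a square, possibly zero. Hence
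\[
n\le|H\cap[0,n)|+(\sqrt n+1)\,|C\cap[0,n)|,
\]
and Golomb's $\Omega(\sqrt n)$ bound remains valid whenever $H$ has density zero. We will show that it is nearly attained for a much sparser set $H$. This time we try the positions once each, in increasing order. The weights are suggested by the identity $\int_0^{\sqrt x}(x-y^2)^{-1/2}\,dy=\pi/2$.

Let $x_0\ge n_0$ be a sufficiently large constant. The vertices are the integers $x\ge x_0$, with $n_x=x$. Two vertices $u<x$ are adjacent when $x-u$ is a square and $u\ge x^{1/4}$. Conditions (G1) and (G2) are immediate, and (G3) again follows from the divisor bound. To account for the omitted edges, call $x$ \emph{exceptional} if it has a move to a position smaller than $x^{1/4}$. Let
\[
g(x)=\ln x-7\ln\ln x,
\]
which is positive and increasing for $x\ge x_0$. Our schedule has one round, in which $x$ has weight $w(x)=0$ if it is exceptional and $w(x)=g(x)/(\pi\sqrt x)$ otherwise.

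\begin{lemma}\label{lem:oneside}
Every vertex $x$ has $\Lambda(x)\le g(x)/2+1$. As $x\to\infty$, we also have $\Lambda(x)\ge g(x)/2-O(1)$.
\end{lemma}

\begin{proof}
The function $(x-y^2)^{-1/2}$ is increasing for $0\le y<\sqrt x$. Comparing with its integral, and treating the last term separately, gives
\[
\sum_{u\in N(x)}u^{-1/2}\le\frac\pi2+x^{-1/8}.
\]
The upper bound follows, because $g(u)\le g(x)$ for $u\in N(x)$.

For the lower bound, let $k_1$ be the largest integer with $x-k_1^2\ge x^{9/10}$, and let $P=\{x-k^2:1\le k\le k_1\}$. For large $x$ this is a subset of $N(x)$. Comparisons with integrals give
\begin{align*}
\sum_{u\in P}u^{-1/2}&\ge\arcsin\frac{k_1}{\sqrt x}=\frac\pi2-O(x^{-1/20}),\\
\sum_{u\in P}u^{-1/2}\ln\frac xu&\le4x^{1/4}\sum_{u\in P}u^{-3/4}
\le4\int_0^1(1-t^2)^{-3/4}\,dt+o(1)=O(1).
\end{align*}
Since $g(u)\ge g(x)-\ln(x/u)$, the sum of $g(u)/(\pi\sqrt u)$ over $P$ is at least $g(x)/2-O(1)$.

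It remains to remove the exceptional members of $P$ from this sum. If $x-k^2$ is exceptional, then $k^2+\ell^2=x-j$ for some integers $\ell$ and $j$ with $0\le j<x^{1/4}$. By the divisor bound there are $x^{1/4+o(1)}$ such values of $k$ at most. Each contributes at most $x^{-9/20}\ln x$, so their total contribution is $o(1)$.
\end{proof}

\begin{theorem}\label{thm:hot}
There is a set $H$ of nonnegative integers such that the set $C$ of cold positions of subtract-a-square with hotspot set $H$ satisfies
\[
|(C\cup H)\cap[0,n)|=O(\sqrt n\log^5n)
\]
for all $n\ge2$.
\end{theorem}

\begin{proof}
The weights in the schedule above satisfy $w(x)\le x^{-1/5}$. By Lemma~\ref{lem:oneside}, condition (S1) holds with $\lambda_x=\ln x$, and the trial $s$ of a vertex $u$ has
\[
q_s\le\frac{\ln u}{\pi\sqrt u}\cdot\frac{e\sqrt u}{(\ln u)^{7/2}}\le(\ln u)^{-5/2}.
\]
By (G2), condition (S2) holds with $\beta_{x,1}=32(\ln x)^{-5/2}$. For sufficiently large $x_0$, this is at least $x^{-1/100}$, and $\delta_{x,1}=2000\sqrt{32}\,(\ln x)^{-1/4}\le1$. So the schedule is gentle.

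Let $I$ be the independent set of Lemma~\ref{lem:select}. With probability one, it contains no exceptional vertex. In that case any two of its members that differed by a nonzero square would be adjacent, so $I$ is square-difference-free. Let $Q$ be the set of all positions that have no move into $I$; then $I\subseteq Q$. By Lemmas~\ref{lem:select} and~\ref{lem:oneside}, for large $x$,
\[
\Pr[x\in Q]\le2w(x)+6e^{-\Lambda(x)}=O\left(\frac{(\ln x)^{7/2}}{\sqrt x}\right).
\]
It follows that
\[
\sum_{x\in Q,\ x\ge2}\frac1{\sqrt x\,(\ln x)^5}
\]
has finite expectation. Fix an outcome in which this sum is finite and $I$ is square-difference-free. Each term with $x<n$ is at least $1/(\sqrt n\,(\ln n)^5)$, so $|Q\cap[0,n)|=O(\sqrt n\log^5n)$.

Set $H=Q\setminus I$. We claim that $C=I$. If the two sets agree below $x$, then $x$ is cold exactly when it is outside $H$ and has no move into $I$, that is, when $x\in Q\setminus H=I$. The claim follows by induction, and $C\cup H=Q$.
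\end{proof}

This example also bears on the algorithms compared in~\cite{Epp}. Sieving, which spends $O(\sqrt n)$ time per cold position, appears to be polynomially slower than convolution on the unmodified game. With the hotspots of Theorem~\ref{thm:hot} given as input, both methods take time within a polylogarithmic factor of $n$.

\section{Conclusions}

We have shown that the smallest maximal square-difference-free subsets of $[0,n)$ have size between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$, and that a sparse set of hotspots can bring the number of cold positions in subtract-a-square within a polylogarithmic factor of Golomb's lower bound. The constants in our proofs are very large, and our results make no prediction for the ranges accessible to experiment.

We do not know whether the logarithmic factor in Theorem~\ref{thm:small} is necessary. It is needed for almost all regular graphs of large degree and girth at least five~\cite{HHV}, but arithmetic structure can sometimes remove it. For instance, if $p$ is a prime congruent to $2$ modulo $3$, then the multiples of $p$ form a maximal cube-difference-free subset of $[0,p^3)$, within a constant factor of the counting bound. Every other $x$ in this range is congruent to some $y^3$ with $0<y<p$, and at least one of $x-y^3$ and $x+(p-y)^3$ is in the range. Is there a similar construction for squares?

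It would also be of interest to know how few hotspots can produce $n^{1/2+o(1)}$ cold positions. The experiments of~\cite{Epp} suggest that the empty set does not suffice, but proving this remains open.

\end{document}
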